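# On the complexity of computing the output reachable set of incrementally stable Gated Recurrent Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing, within Hausdorff distance $\varepsilon$, the set of outputs that a Gated Recurrent Unit (GRU) network can produce over an unbounded horizon. The network has $n_u$ bounded inputs and forgets its initial state at the exponential rate $\lambda$. The stability constants, a bound on the infinity-norms of the weights, and the numbers of inputs, outputs and layers are fixed. The number of neurons is arbitrary. We give a randomized algorithm with running time
$$(1/\varepsilon)^{\frac{n_u}{\ln(1/\lambda)}\,\ln\ln(1/\varepsilon)},$$
up to a factor polynomial in $1/\varepsilon$ and in the size of the network. Under the randomized Strong Exponential Time Hypothesis the constant $n_u/\ln(1/\lambda)$ cannot be lowered, even for single-layer networks that satisfy the incremental stability inequality of Bonassi, Farina and Scattolini. Under their Input-to-State Stability inequality alone, the problem is NP-hard at fixed accuracy.

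## 1. Introduction

Gated Recurrent Units (GRUs, [2]) are widely used as black-box models of dynamical systems. Before such a model is deployed, one would like to know every output it can produce. Bonassi, Farina and Scattolini [1] found inequalities on the weights that ensure Input-to-State Stability (ISS) and Incremental Input-to-State Stability ($\delta$ISS) of a GRU. One of their motivations is that stability yields an estimate of the output reachable set, although a conservative one. This raises the question of whether their inequalities make the set itself computable at a reasonable cost.

The available methods do not answer it. In [3] the reachable set of a stable LSTM is estimated from random simulations, which bounds the probability of an unsafe input but not the worst case. Set propagation and abstraction refinement [4, 5] give worst-case guarantees over finite horizons. Without stability, the verification of iterated neural networks is undecidable over an unbounded horizon, and its robust finite-horizon version is NP-complete even for smooth activations [6].

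A contractive recurrent network essentially depends only on its last $O(\ln(1/\varepsilon))$ inputs [7]. One can therefore enumerate quantized input sequences, as in the symbolic models of incrementally stable systems of [8, 9]. This costs $(1/\varepsilon)^{O(\ln(1/\varepsilon))}$ simulations. To our knowledge it is the best earlier bound that is polynomial in the number of neurons, and no lower bound was known under the $\delta$ISS inequality.

This paper determines the exponent. For fixed stability constants, weight bound and input and output dimensions, we lower it from $O(\ln(1/\varepsilon))$ to
$$\frac{n_u}{\ln(1/\lambda)}\ln\ln(1/\varepsilon)+O(1),$$
using only polynomially many simulations in $1/\varepsilon$. We then show that a smaller leading constant would refute the Strong Exponential Time Hypothesis. Both incremental stability and smoothness are needed. The ISS inequality leaves the problem NP-hard at fixed accuracy. With piecewise-linear gates, the order of the enumeration exponent is optimal under the Exponential Time Hypothesis.

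Several ingredients have precedents. Real contraction is extended to a complex neighborhood in [10], in another context. Minimization through the critical points of a polynomial approximant is studied in [11], and the addition of pure powers to control those points appears in [12]. Path following with steps set by the condition number, and its analysis under random perturbations, come from [13, 14]. General real algebraic algorithms [15] cost a power of the Bézout number. The sharp constant requires a cost that is essentially linear in it, which we obtain by a direct argument. The lower bound packs logarithmically many bits into each variable, as in [16], and uses the hyperbolic tangent in its linear regime, as in [17].

Section 2 sets up the model and the problem. Section 3 states the results for single-layer GRUs, and Section 4 treats deep GRUs. Section 5 compares the algorithm with plain random simulation. The longer proofs are in the appendices.

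**Notation and preliminaries.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the infinity-norm, and use the same symbols for the induced matrix norms. For a sequence $\mathbf u$, $\|\mathbf u\|_\infty=\sup_k\|u(k)\|_\infty$. The Hadamard product is $\circ$, $\sigma(s)=1/(1+e^{-s})$, and $\phi=\tanh$. Running times count bit operations.

The problem $p$-SAT asks whether a conjunction of clauses with at most $p$ literals each, on $N$ Boolean variables, is satisfiable. We use the following hypotheses [18, 19] in their versions for bounded-error randomized algorithms.

- The Exponential Time Hypothesis (ETH): for some $\vartheta>0$, 3-SAT cannot be solved in time $O(2^{\vartheta N})$.
- The Strong Exponential Time Hypothesis (SETH): for every $\vartheta<1$ there is $p$ such that $p$-SAT cannot be solved in time $O(2^{\vartheta N})$.

## 2. Single-layer GRU model

Consider the network
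$$
\begin{aligned}
x^+&=z\circ x+(1-z)\circ\phi\big(W_ru+U_r(f\circ x)+b_r\big),\\
z&=\sigma(W_zu+U_zx+b_z),\\
f&=\sigma(W_fu+U_fx+b_f),\\
y&=U_ox+b_o,
\end{aligned}\tag{1}
$$
with $u\in\mathcal U=[-1,1]^{n_u}$ and $y\in\mathbb R^{n_o}$. The set $\mathcal X=[-1,1]^{n_x}$ is invariant [1, Lemma 1]. We abbreviate the state equation as $x^+=\Phi(x,u)$. The state and output at time $k$, from the initial state $\bar x$, are $x(k,\bar x,\mathbf u)$ and $y(k,\bar x,\mathbf u)$.

Fix rational numbers $L\ge1$, $\mu\ge1$ and $\lambda\in(0,1)$.

**Assumption 1.** Every weight matrix and bias vector has infinity-norm at most $L$.

**Assumption 2.** For all $\bar x_a,\bar x_b\in\mathcal X$, all input sequences in $\mathcal U$ and all $k\ge0$,
$$\|x(k,\bar x_a,\mathbf u)-x(k,\bar x_b,\mathbf u)\|_\infty\le\mu\lambda^k\|\bar x_a-\bar x_b\|_\infty .$$

Let $\bar\sigma_f=\sigma(\|[W_f\ U_f\ b_f]\|_\infty)$, $\bar\sigma_z=\sigma(\|[W_z\ U_z\ b_z]\|_\infty)$ and $\bar\phi_r=\phi(\|[W_r\ U_r\ b_r]\|_\infty)$. The ISS condition of [1, Theorem 1] is
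$$\|U_r\|_\infty\,\bar\sigma_f<1,\tag{2}$$
and the $\delta$ISS condition of [1, Corollary 1] is
$$\nu:=\|U_r\|_\infty\Big(\tfrac14\|U_f\|_\infty+\bar\sigma_f\Big)+\frac14\,\frac{1+\bar\phi_r}{1-\bar\sigma_z}\|U_z\|_\infty-1<0.\tag{3}$$

**Lemma 1.** *If (3) holds, then Assumption 2 holds with $\mu=1$ and any $\lambda\in[1-(1-\bar\sigma_z)|\nu|,\,1)$.*

*Proof.* For equal inputs, the proof of [1, Theorem 2] gives $|\Delta x_j^+|\le\alpha_j\|\Delta x\|_\infty$, where
$$\alpha_j=z_j+\tfrac14(1+\bar\phi_r)\|U_z\|_\infty+(1-z_j)\|U_r\|_\infty\big(\tfrac14\|U_f\|_\infty+\bar\sigma_f\big)$$
and $z_j\le\bar\sigma_z$. Hence $1-\alpha_j\ge(1-z_j)|\nu|\ge(1-\bar\sigma_z)|\nu|$. ∎

Our upper bounds use Assumption 2 rather than (3), so they also cover exponentially stable networks that violate (3).

**Definition 1 (Reachability problem).** An instance consists of a network with rational weights, a rational $\bar x\in\mathcal X$ and a rational $\varepsilon\in(0,1/10]$. Its bit size is denoted by $s$. The task is to compute a finite set of rational points at Euclidean Hausdorff distance at most $\varepsilon$ from the output reachable set
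$$\mathcal Y=\{y(k,\bar x,\mathbf u):\ k\ge0,\ u(t)\in\mathcal U\text{ for all }t\}.$$

Throughout, $n_u,n_o,L,\mu,\lambda$ are fixed. Implied constants, including those in exponents, may depend on them but never on $n_x$. The next lemma is the only consequence of smoothness that Theorem 1 needs.

**Lemma 2.** *Under Assumptions 1 and 2 there is $r\in(0,1]$, depending only on $L,\mu,\lambda$, with the following property. For every $k\ge1$ and $\bar x\in\mathcal X$, the map $\mathbf u\mapsto y(k,\bar x,\mathbf u)$ extends holomorphically to the complex points at infinity-distance less than $r$ from $\mathcal U^k$, and there $\|y\|_\infty\le3L$.*

*Proof.* See Appendix A.

## 3. Output reachable set of single-layer GRUs

Define
$$\mathcal C(\varepsilon)=(1/\varepsilon)^{\frac{n_u}{\ln(1/\lambda)}\ln\ln(1/\varepsilon)}=\big(\ln(1/\varepsilon)\big)^{\,n_u\ln(1/\varepsilon)/\ln(1/\lambda)}.$$
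In the second expression the exponent is the number of scalar inputs that the network remembers at accuracy $\varepsilon$. The next two theorems say that each of them costs a factor of about $\ln(1/\varepsilon)$.

**Theorem 1.** *Under Assumptions 1 and 2, a randomized algorithm solves the reachability problem with probability at least $1-\zeta$, for any given $\zeta\in(0,1/2]$, in time*
$$(s/\varepsilon)^{O(1)}\;\mathcal C(\varepsilon)\;\ln(1/\zeta).$$
*It uses the network only through $(1/\varepsilon)^{O(1)}\ln(1/\zeta)$ simulations of length $O(\ln(1/\varepsilon))$. A deterministic algorithm solves the problem in time $s^{O(1)}\mathcal C(\varepsilon)^{O(1)}$.*

*Proof.* See Appendix A.

The probability refers only to the random choices of the algorithm. When it succeeds, the computed set accounts for every input sequence of every length.

**Theorem 2.** *Fix $n_u\ge1$ and a rational $\lambda\in(0,1)$. There is $L$, depending only on $\lambda$, such that the following holds. Consider the single-output networks (1) that satisfy the $\delta$ISS condition (3), Assumption 1, and Assumption 2 with $\mu=6$. Suppose that their reachability problem can be solved with probability at least $2/3$ in time*
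$$(s/\varepsilon)^{O(1)}\,\mathcal C(\varepsilon)^{\vartheta}$$
*for some $\vartheta\ge0$. Then, for every $p$ and every $\vartheta'>\vartheta$, $p$-SAT can be solved with bounded error in time $O(2^{\vartheta'N})$.*

*In particular, SETH implies $\vartheta\ge1$, and ETH excludes running time polynomial in $s$ and $1/\varepsilon$.*

*Proof.* See Appendix B.

**Remark 1.** The two theorems match in terms of the rate $\lambda$ of Assumption 2. The rate supplied by Lemma 1 may be larger, and then gives a weaker upper bound. The degree of the polynomial factor in Theorem 1 can be large, so the theorem is an asymptotic statement and makes no claim of practical speed.

Theorem 1 rests on the following result on global minimization.

**Proposition 1.** *Fix $r\in(0,1]$. Let $H$ be real on $[-1,1]^D$, and holomorphic with $|H|\le1$ at all complex points at infinity-distance less than $r$ from this cube. Let $b\ge1$ be an integer and $\ell=b+D$. A randomized algorithm returns a rational $u\in[-1,1]^D$ such that, with probability at least $1/2$,*
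$$H(u)\le\min_{[-1,1]^D}H+2^{-b}.$$
*It evaluates $H$ at $2^{O(\ell)}$ points of the cube, to $O(\ell)$ bits, and performs $\ell^D2^{O(\ell)}$ further operations. A deterministic algorithm reaches the same accuracy with $\ell^{O(D)}2^{O(\ell)}$ evaluations and operations. The implied constants depend only on $r$.*

*Proof.* See Appendix A.

The same tool computes the true incremental gain, of which [1] provides an upper bound. It also computes the worst-case difference between two networks, such as a model and its pruned version.

**Corollary 1.** *Under Assumptions 1 and 2, the following can be computed within $\varepsilon$, with the running times and success probability of Theorem 1:*

*i. the incremental gain*
$$\sup_{k}\ \sup_{\mathbf u_a\ne\mathbf u_b}\frac{\|y(k,\bar x,\mathbf u_a)-y(k,\bar x,\mathbf u_b)\|_\infty}{\|\mathbf u_a-\mathbf u_b\|_\infty};$$

*ii. the discrepancy $\sup_{k,\mathbf u}\|y_a(k,\bar x_a,\mathbf u)-y_b(k,\bar x_b,\mathbf u)\|$ between two networks that both satisfy the assumptions.*

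*Proof.* See Appendix A.

Finally, neither incremental stability nor smoothness can be dropped.

**Proposition 2.** *For networks (1) with $n_u=n_o=1$ that satisfy Assumption 1 with $L=60$ and the ISS condition (2), the reachability problem with $\varepsilon=1/10$ is NP-hard.*

**Proposition 3.** *Replace $\sigma$ in (1) and (3) by the hard sigmoid $\sigma_h(t)=\min\{1,\max\{0,\tfrac12+\tfrac t4\}\}$. Fix a rational $\lambda\in(0,1)$, $n_u=n_o=1$, $L=4$ and $\mu=6$. Under ETH, the reachability problem for networks satisfying (3) and Assumptions 1 and 2 has no bounded-error algorithm with running time $(s/\varepsilon)^{O(1)}(1/\varepsilon)^{o(\ln(1/\varepsilon))}$.*

*Proofs.* See Appendix B.

## 4. Output reachable set of deep GRUs

A deep GRU consists of $M$ layers of the form (1). The first is fed by $u$, layer $i\ge2$ is fed by $x^{i-1,+}$, and $y=U_ox^M+b_o$. Its state is the concatenation of the states of the layers. Assumptions 1 and 2 and Definition 1 apply unchanged.

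**Proposition 4.** *For fixed $M$, Theorem 1 and Corollary 1 hold for GRUs with $M$ layers, with the same $\mathcal C(\varepsilon)$ and with implied constants that also depend on $M$. If Assumption 1 holds and each layer satisfies (3), with a rate at most $\lambda_0$ in Lemma 1, then Assumption 2 holds for every $\lambda\in(\lambda_0,1)$, with $\mu$ depending only on $L,M,\lambda_0,\lambda$.*

*Proof.* Appendix A uses the form of $\Phi$ in two ways only. It can be evaluated, together with its Jacobian, in polynomial time. It is also holomorphic and bounded on a complex neighborhood of $\mathcal X\times\mathcal U$, with radius and bound independent of $n_x$. Both properties pass to a composition of $M$ layers.

For the second claim, two trajectories with equal inputs satisfy
$$\|\Delta x^{i,+}\|_\infty\le\lambda_0\|\Delta x^i\|_\infty+C\|\Delta x^{i-1,+}\|_\infty,$$
where $C$ depends only on $L$ and the last term is absent for $i=1$. This comparison system has a triangular $M\times M$ matrix with diagonal entries $\lambda_0$. Its $k$-th power has norm at most $\mu\lambda^k$. ∎

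Thus, for a given $\lambda$, depth affects only the polynomial factor.

## 5. Illustrative example

The simulations in Theorem 1 are used to fit a polynomial. Simply collecting the simulated outputs would need far more of them, even for one neuron.

Take $W_r=U_o=1$, all other weights zero, and $\bar x=0$. Then (3) holds and
$$x^+=\tfrac12x+\tfrac12\phi(u),\qquad\sup\mathcal Y=\phi(1).$$
Moreover,
$$\phi(1)-y(k)=2^{-k}\phi(1)+\sum_{j=1}^k2^{-j}\big(\phi(1)-\phi(u(k-j))\big).$$
Let $\varepsilon=2^{-b}$. Since $\phi'\ge1/4$ on $[-1,1]$, the inequality $y(k)\ge\phi(1)-\varepsilon$ requires $k\ge b$ and $1-u(k-j)\le2^{j-b+2}$ for $j=1,\dots,b-1$. For independent uniform inputs its probability is at most
$$\prod_{j=1}^{b-1}2^{j-b+1}=2^{-(b-1)(b-2)/2}.$$

By the union bound, $(1/\varepsilon)^{\Omega(\ln(1/\varepsilon))}$ output samples are needed before they approximate $\mathcal Y$ with probability $1/2$. Theorem 1 shows that polynomially many simulations already contain the information. Theorem 2 shows that, under ETH, extracting it takes superpolynomial time in the worst case.

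## 6. Conclusions

For fixed stability constants, weight bound, depth and input and output dimensions, the output reachable set of an exponentially $\delta$ISS GRU can be approximated in time polynomial in the size of the network and almost polynomial in $1/\varepsilon$. Under SETH, the leading term of the optimal exponent for randomized algorithms is $n_u\ln\ln(1/\varepsilon)/\ln(1/\lambda)$, and it is attained by single-layer networks satisfying (3). We do not know whether a deterministic algorithm achieves the same constant.

## Appendix A. Proofs for the upper bounds

### Proof of Lemma 2

The functions $\sigma$ and $\phi$ are holomorphic, bounded and Lipschitz on the strip $|\operatorname{Im}t|\le1$. The map $\Phi$ is built from a fixed number of these activations, affine maps of bounded infinity-norm, and Hadamard products of bounded vectors. Each operation is Lipschitz in the infinity-norm, with a constant independent of the dimension. Hence $\Phi$ is holomorphic and bounded on a complex $r_0$-neighborhood of $\mathcal X\times\mathcal U$, where $r_0\le1$ and the bound depend only on $L$.

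Let $A$ and $B$ be the Jacobians of $\Phi$ with respect to $x$ and $u$. By Cauchy's estimates there is $C_1\ge1$, depending only on $L$, such that $A$ and $B$ are bounded by $C_1$ and $C_1$-Lipschitz on $\mathcal X\times\mathcal U$, and
$$\|\Phi(x+\xi,u+\omega)-\Phi(x,u)-A\xi-B\omega\|_\infty\le C_1\max(\|\xi\|_\infty,\|\omega\|_\infty)^2$$
for complex $\xi,\omega$ of infinity-norm at most $r_0/2$.

Differentiating Assumption 2 shows that, along any real trajectory,
$$\|A(k-1)\cdots A(t)\|_\infty\le\mu\lambda^{k-t}.\tag{A.1}$$
A real matrix has the same infinity-norm on real and on complex vectors.

Put $\Gamma=\mu C_1/(1-\lambda)$, $\varrho=\min\{r_0/2,1/(2\Gamma)\}$ and $r=\varrho/(2\Gamma)$. Perturb a real input sequence by a complex sequence of norm at most $r$, and let $\xi(k)$ be the resulting change in the state. If $\|\xi(t)\|_\infty\le\varrho$ for all $t<k$, then variation of constants and (A.1) give
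$$\|\xi(k)\|_\infty\le\Gamma(r+\varrho^2)\le\varrho .$$
Since $\xi(0)=0$, the perturbed trajectory never leaves the domain of $\Phi$. Thus $y$ is a composition of holomorphic maps, and $\|y\|_\infty\le L(1+\varrho)+L\le3L$. ∎

### Proof of Proposition 1

Let $\eta=2^{-b-4}$, and let $H^*$ be the minimum of $H$ on the cube. We will exclude four events, each of probability at most $1/8$. Real random numbers are only ever read to finite precision.

**Step 1: a polynomial approximation.** Define
$$F(v)=H(\sin4v_1,\dots,\sin4v_D).$$
Then $F\ge H^*$ on $\mathbb R^D$, with equality somewhere in $[-\frac12,\frac12]^D$. By Cauchy's estimate, $H$ on the cube and $F$ on $\mathbb R^D$ are Lipschitz with constants depending only on $r$.

The periodic function $\theta\mapsto F(2\cos\theta_1,\dots,2\cos\theta_D)$ is holomorphic and bounded by $1$ for $|\operatorname{Im}\theta_j|\le a:=r/40$. Shifting contours in its Fourier coefficients gives, on $Q=[-2,2]^D$, the Chebyshev expansion
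$$F(v)=\sum_{\alpha\in\mathbb N^D}c_\alpha\prod_jT_{\alpha_j}(v_j/2),\qquad|c_\alpha|\le2^De^{-a|\alpha|},$$
where $|\alpha|=\sum_j\alpha_j$. Therefore
$$\sum_{|\alpha|>\delta}|c_\alpha|\le2^D(1-e^{-a/2})^{-D}e^{-a\delta/2}.\tag{A.2}$$
Choose an integer $\delta=O(\ell)$ that makes this at most $\eta/2$. There are at most $2^{D+\delta}$ indices with $|\alpha|\le\delta$.

For $\theta$ uniform in $[0,2\pi]^D$,
$$c_\alpha=2^{\#\{j:\alpha_j>0\}}\;\mathbb E\Big[F(2\cos\theta)\prod_j\cos\alpha_j\theta_j\Big].$$
By Hoeffding's inequality, $2^{O(\ell)}$ samples evaluated to $O(\ell)$ bits estimate all these coefficients within $\eta2^{-D-\delta-1}$, except with probability $1/8$. We obtain a rational polynomial $P$ of total degree at most $\delta$ with
$$|P-F|\le\eta\quad\text{on }Q.$$
It has $2^{O(\ell)}$ monomials, and their coefficients have absolute sum $2^{O(\ell)}$. From now on $P$ is fixed.

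**Step 2: an interior, nondegenerate minimizer.** Choose an odd $d=O(\ell)$ with $d\ge\max(5,2\delta)$ and $D2^{-d}\le\eta$. Draw $g$ uniformly from $[-\eta/D,\eta/D]^D$ and set
$$E(v)=P(v)+\sum_j\frac{v_j^{d+1}}{d+1}+g^\top v .$$
Evaluating at a minimizer of $F$ in $[-\frac12,\frac12]^D$ gives $\min_QE\le H^*+3\eta$. On the boundary of $Q$ the middle sum exceeds $5$, so there $E>4-3\eta>H^*+3\eta$. Hence every minimizer $v^*$ of $E$ on $Q$ is interior, and
$$\nabla E(v^*)=0,\qquad F(v^*)\le E(v^*)+3\eta\le H^*+6\eta.\tag{A.3}$$

Let $S=\nabla^2E(v^*)\succeq0$. We claim that, except with probability $1/8$,
$$\|S^{-1}\|\le16D^2/\eta.\tag{A.4}$$
The function $V(g)=\min_QE$ is concave, and its slopes in each coordinate lie in $[-2,2]$. So for almost every $g$ the function $t\mapsto V(g+te_i)$ has a second-order expansion at $0$, with second derivative $-\beta_i(g)\le0$, and $\int\beta_i\,dg_i\le4$. This gives $\mathbb E\beta_i\le2D/\eta$.

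For any $h\in\mathbb R^D$, testing $V(g+te_i)$ at the point $v^*+th$ yields
$$V(g+te_i)\le V(g)+tv_i^*+t^2\big(\tfrac12h^\top Sh+h_i\big)+O(t^3).$$
Equality holds at $t=0$, so the linear terms agree and $h^\top Sh+2h_i+\beta_i\ge0$. Applying this to all multiples of $h$ gives $h_i^2\le\beta_i\,h^\top Sh$. Summing over $i$ shows that $S$ is invertible and $\|S^{-1}\|\le\sum_i\beta_i$. Markov's inequality proves (A.4).

**Step 3: a homotopy.** For $t\in[0,1]$ and $v\in\mathbb C^D$, let
$$G_t(v)=(v_1^d,\dots,v_D^d)+t\nabla P(v),$$
and let $J_t(v)$ be its Jacobian. Then $G_1(v^*)=-g$ and $J_1(v^*)=S$.

Let $A_0=2^{O(\ell)}$ exceed by at least $1$ the absolute coefficient sum of each $\partial_jP$. If $G_t(v)=w$ with $\|w\|_\infty\le1\le\|v\|_\infty$, then $\|v\|_\infty^d\le A_0\|v\|_\infty^{d/2}$. So whenever $\|w\|_\infty\le1$, all solutions satisfy
$$\|v\|_\infty\le R:=A_0^{2/d}.$$
Since $(2R)^d=2^{O(\ell)}$, there is $K=2^{O(\ell)}$, $K\ge1$, such that on the polydisc of radius $2R$
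$$\|J_t\|\le K,\qquad\|\nabla P\|\le K,\qquad\|J_t(v)-J_{t'}(v')\|\le K\big(|t-t'|+\|v-v'\|\big).$$

Consider a nonsingular solution of $G_t(v)=w$, and put
$$\kappa=\max\{1,\|J_t(v)^{-1}\|\},\qquad\varrho=\frac1{8K\kappa}.$$
Suppose that $\Delta:=|t'-t|+\|w'-w\|\le\varrho^2$. On the ball of radius $\varrho$ about $v$, the map
$$x\mapsto x-J_t(v)^{-1}\big(G_{t'}(x)-w'\big)\tag{A.5}$$
has derivative of norm at most $\kappa K(\varrho+\varrho^2)\le1/4$. It moves $v$ by at most $\kappa K\Delta\le\varrho/8$. It is therefore a contraction of the ball into itself. Its fixed point $v'$ solves $G_{t'}(v')=w'$, and
$$\|v'-v\|\le2\kappa K\Delta,\qquad\kappa/2\le\kappa'\le2\kappa,\tag{A.6}$$
where $\kappa'$ is the value of $\kappa$ at $(t',v')$.

Draw $w$ uniformly from the complex polydisc $\mathcal W$ with center $-g$ and radius $\tau\le1/2$. By (A.4) and (A.6), we can fix $\tau=2^{-O(\ell)}$ so that $G_1(v)=w$ has a solution very close to $v^*$. Precisely, we require that its real part, computed to $O(\ell)$ bits and projected on $Q$, has $F$-value at most $F(v^*)+\eta$.

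It now suffices to approximate all solutions of $G_1(v)=w$. Among their projected real parts, select the point $\hat v$ with the least value of $P$. By (A.3), $F(\hat v)\le H^*+9\eta$. A rational approximation of $(\sin4\hat v_j)_j$ in the cube then has $H$-value at most $H^*+10\eta<H^*+2^{-b}$.

The leading homogeneous part of $\det J_t$ is $d^D\prod_jv_j^{d-1}$. So the semialgebraic set $\{(t,v):\det J_t(v)=0\}$ has real dimension at most $2D-1$, and its image under $(t,v)\mapsto G_t(v)$ has measure zero in $\mathbb C^D$. Almost surely, then, all solutions of $G_t(v)=w$ are nonsingular for all $t\in[0,1]$. Being bounded, they form exactly $d^D$ disjoint smooth paths, which start at the explicit solutions of $v_j^d=w_j$.

**Step 4: conditioning of the paths.** Fix $g$ and $t$, and let $M_{ij}(v)$ be the cofactors of $J_t(v)$. The real Jacobian of $G_t$ is $|\det J_t|^2$. By the area formula and Cramer's rule,
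$$\int_{\mathcal W}\ \sum_{v:\,G_t(v)=w}\|J_t(v)^{-1}\|^2\,dw\le\sum_{i,j}\int_{G_t^{-1}(\mathcal W)}|M_{ij}(v)|^2\,dv .$$
Now $|M_{ij}|^2$ is the real Jacobian of the map obtained from $G_t$ by replacing its $i$-th component with $v_j$. By Bézout's theorem, every point has at most $d^{D-1}$ nonsingular preimages under this map. It sends $G_t^{-1}(\mathcal W)$ into a product of $D-1$ discs of radius $\tau$ and one disc of radius $R$. A second use of the area formula bounds each integral on the right by $d^{D-1}(\pi\tau^2)^{D-1}\pi R^2$.

Dividing by the volume $(\pi\tau^2)^D$ of $\mathcal W$ and integrating over $t$, we obtain
$$\mathbb E\sum_{\text{paths}}\int_0^1\kappa(t)^2dt\le d^D\big(1+D^2R^2/\tau^2\big)=d^D2^{O(\ell)}.\tag{A.7}$$
Except with probability $1/8$, the sum is at most eight times this bound.

To control the working precision we also need a crude bound on the maximum of $\kappa$. Let $\Lambda\ge1$. Where $\kappa>\Lambda$, we have $\kappa|\det J_t|\le K^D$, and hence $|\det J_t|\le K^D/\Lambda$.

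On every complex line with direction $(1,\dots,1)$, $\det J_t$ is a polynomial of degree $m=D(d-1)$ with leading coefficient $d^D\ge1$. The part of the line where its modulus is at most $K^D/\Lambda$ is thus covered by $m$ discs of radius $(K^D/\Lambda)^{1/m}$. Use the coordinates $v_1,v_2-v_1,\dots,v_D-v_1$. Fubini's theorem and the area formula give
$$\mathbb E\sum_{\text{paths}}\int_0^1\kappa^2\,\mathbf 1_{\{\kappa>\Lambda\}}\,dt\le\frac{K^{2D}(4\pi R^2)^{D-1}\,m\pi\,(K^D/\Lambda)^{2/m}}{(\pi\tau^2)^D}\le2^{O(\ell^2)}\Lambda^{-2/m}.$$
Choose $\Lambda=2^{O(\ell^4)}$ so that this is at most $1/(2048K^2)$.

If $\kappa(t_0)>2\Lambda$ somewhere on a path, then by (A.6) we have $\kappa\ge\kappa(t_0)/2>\Lambda$ on an interval of length $(8K\kappa(t_0))^{-2}$. That path alone contributes at least $1/(256K^2)$ to the sum. So, except with probability $1/8$, $\kappa\le2\Lambda$ along all paths.

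**Step 5: following the paths.** At the current point of a path, estimate $\kappa$ within a factor of two. Advance $t$ by an amount between $\varrho^2/4$ and $\varrho^2$, stopping at $t=1$, and iterate (A.5). The fixed point depends continuously on $t'$, so it lies on the same path.

Since $\kappa\le2\Lambda$, it suffices to keep $\ell^{O(1)}$ bits of $t$, $v$, $w$ and $J_t(v)^{-1}$. With this precision the iteration still contracts by a factor $1/2$, up to rounding, and $\ell^{O(1)}$ iterations restore the precision of $v$. One step therefore costs $2^{O(\ell)}$ operations.

By (A.6), every step except the last of each path contributes at least $1/(1024K^2)$ to $\int\kappa^2dt$. By (A.7), the total work is $d^D2^{O(\ell)}=\ell^D2^{O(\ell)}$. If this budget is exceeded, the algorithm stops and returns $0$. The four excluded events have total probability at most $1/2$.

**The deterministic algorithm.** In Step 1, replace the sampling by the tensor trapezoidal rule with $n$ nodes per axis. For $|\alpha|\le\delta$, the rule is exact on all terms of the expansion of $F$ of degree less than $n-\delta$. Its error is therefore at most $2^D\sum_{|\alpha'|\ge n-\delta}|c_{\alpha'}|$, provided $n>2\delta$. By (A.2), $n=O(\ell)$ suffices.

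Feasibility over $\mathbb R^D$ of $k$ polynomial inequalities of degree at most $\delta\geq2$, with $\beta$-bit integer coefficients, is decidable in $\beta^{O(1)}(k\delta)^{O(D)}$ operations [15]. Bisection, first on the value of $P$ and then on each coordinate, finds an $\eta$-minimizer of $P$ on $Q$ with $\ell^{O(1)}$ such tests. ∎

### Proof of Theorem 1

Let
$$T=\left\lceil\frac{\ln(8L\mu\sqrt{n_o}/\varepsilon)}{\ln(1/\lambda)}\right\rceil .$$
For $k>T$, restart the network from $\bar x$ at time $k-T$. By Assumption 2, this changes $y(k)$ by at most $2L\mu\sqrt{n_o}\,\lambda^T\le\varepsilon/4$. So every point of $\mathcal Y$ is within $\varepsilon/4$ of an output reached at some time $k\le T$.

Take a rational $\varepsilon/8$-net of $[-2L,2L]^{n_o}$ with $(1/\varepsilon)^{O(1)}$ points. For each net point $c$ and each $1\le k\le T$, consider
$$H(\mathbf u)=\frac1{25L^2n_o}\sum_{i=1}^{n_o}\big(y_i(k,\bar x,\mathbf u)-c_i\big)^2 .$$
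By Lemma 2, Proposition 1 applies with $D=n_uk$. Choose $b=O(\ln(1/\varepsilon))$ so that $\|y-c\|^2$ is minimized within $(\varepsilon/8)^2$. Repeat each minimization $O(\ln(1/(\varepsilon\zeta)))$ times. With probability at least $1-\zeta$, every pair $(c,k)$ has a successful run.

Return $y(0)$ and the outputs of all the input sequences found, rounded within $\varepsilon/4$. Each returned point is within $\varepsilon/4$ of $\mathcal Y$.

Conversely, an output reached at a time $1\le k\le T$ is within $\varepsilon/8$ of some $c$. The successful run for $(c,k)$ produces an output within $\sqrt2\,\varepsilon/8<\varepsilon/4$ of $c$. Hence every point of $\mathcal Y$ is within $\varepsilon/4+\varepsilon/8+\varepsilon/4+\varepsilon/4<\varepsilon$ of a returned point.

Finally, $\ell=O(\ln(1/\varepsilon))$ and $D\le n_u\ln(1/\varepsilon)/\ln(1/\lambda)+O(1)$, so
$$\ell^D2^{O(\ell)}\le\mathcal C(\varepsilon)\,(1/\varepsilon)^{O(1)}.$$
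Each evaluation of $H$ requires one simulation to $O(\ell)$ bits, which takes time polynomial in $s$ and $\ell$. The deterministic claim follows in the same way. ∎

### Proof of Corollary 1

For ii, place the two networks in parallel with output $y_a-y_b$, and apply Theorem 1 with $2L$ in place of $L$.

For i, the input cube is convex, so the gain is the supremum of $\nabla_{\mathbf u}y_i(k,\bar x,\mathbf u)^\top\boldsymbol\omega$ over $k$, $i$, $\mathbf u$ and sign vectors $\boldsymbol\omega$. This derivative equals $(U_o\xi(k))_i$, where
$$\xi^+=A\xi+B\omega,\qquad\xi(0)=0.$$
By (A.1), $\xi$ is uniformly bounded.

For $k>T$, restart the state from $\bar x$ and $\xi$ from $0$ at time $k-T$. After $j$ steps the states, and hence $A$ and $B$, differ from the original ones by $O(\lambda^j)$. By (A.1), $\xi(k)$ changes by $O((T+1)\lambda^T)$. It is thus enough to consider $k\le T$, with
$$T=\frac{\ln(1/\varepsilon)}{\ln(1/\lambda)}+O(\ln\ln(1/\varepsilon)).$$
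The extra term multiplies the running time by $\ell^{O(\ln\ell)}\le(1/\varepsilon)^{O(1)}$.

There are $(1/\varepsilon)^{O(1)}$ triples $(k,i,\boldsymbol\omega)$. For each of them, Lemma 2 and Cauchy's estimate show that the derivative is holomorphic in $\mathbf u$ and bounded by $6L/r$ on the $r/2$-neighborhood of the cube. Maximize it by Proposition 1, with repetitions as above, and return the largest value found. ∎

## Appendix B. Proofs for the lower bounds

We use the Sparsification Lemma [19, 20] in the following form. For all $p$ and $\delta>0$ there is a constant $c$ such that any $p$-SAT formula on $N$ variables can be rewritten, in time $2^{\delta N}N^{O(1)}$, as a disjunction of at most $2^{\delta N}$ $p$-SAT formulas on the same variables, in each of which every variable occurs in at most $c$ clauses.

### Proof of Theorem 2

Consider one such sparse formula, with $N$ large and no variable repeated within a clause. Implied constants may now depend on $p$ and $c$. Put
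$$n=\big\lfloor\log_2(N/\log_2^3N)\big\rfloor,\qquad q=2^n .$$

**Step 1: assigning the variables to the inputs.** Join two variables if they share a clause. This graph has bounded degree, so it can be colored greedily with $O(1)$ colors. Cut each color class into groups of $n_un$ variables, the last group possibly smaller. This gives
$$T=\frac{N}{n_un}+O(1)$$
groups, and no clause has two variables in the same group.

Group $j$ is associated with an input vector $u_j\in\mathcal U$. Each scalar component of $u_j$ is made responsible for at most $n$ variables of the group. Their values are encoded by the binary digits of a symbol $a\in\{0,\dots,q-1\}$.

**Step 2: writing the formula with sigmoids.** Let $L_0,\dots,L_{q-1}$ be the Lagrange polynomials for the nodes $1+a/q$. Let $t_l=1+l/(2q)$ for $l=1,\dots,2q$. For a scalar $u\in[-1,1]$ and $v=e^u$, define
$$\psi_a(u)=\frac{v\,L_a(v)^2}{\prod_l(v+t_l)}\ \ge0 .$$
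These functions have three properties.

- At $u=\ln(1+a/q)$, every $\psi_{a'}$ with $a'\ne a$ vanishes.
- For every $u$, some $a$ has $|L_a(v)|\ge1/q$, because $\sum_aL_a=1$. For this $a$ we get $\psi_a(u)\ge1/(3q^2\,25^q)\ge2^{-8q}$.
- Since $v/(v+t)=\sigma(u-\ln t)$, partial fractions give
$$\psi_a(u)=\sum_l\rho_{al}\,\sigma(u-\ln t_l),\qquad|\rho_{al}|=\frac{L_a(-t_l)^2}{\prod_{i\ne l}|t_i-t_l|}\le(4q)^{4q}.$$

To each literal associate the sum of $\psi_a$ over the symbols $a$ that make it false, evaluated at the scalar input responsible for it. Let $\Pi(u_1,\dots,u_T)$ be the sum, over the clauses, of the product of these functions over the literals of the clause. Put $\gamma=2^{-8qp}$.

If the formula is satisfiable, the first property shows that $\Pi$ vanishes at the inputs encoding a satisfying assignment. If it is not, then $\Pi\ge\gamma$ everywhere: the symbols given by the second property define an assignment, and this assignment violates some clause.

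By the third property and Step 1,
$$\gamma-\Pi=\sum_\pi c_\pi\prod_{j=1}^T\pi_j(u_j),\qquad\sum_\pi|c_\pi|\le A_1=2^{O(q\ln q)},\tag{B.1}$$
with $A_1$ a power of two. The sum has $N^{O(1)}$ terms. Each factor $\pi_j$ is either $1$ or $\sigma(u_{j,i}-\ln t_l)/\sigma(2)$ for one component $i$. In particular $0<\pi_j\le1$.

**Step 3: the network.** Fix an integer $B_0\ge2$ with
$$z:=\sigma(-B_0)\le\tfrac14\min(\lambda,1-\lambda),$$
and set $L=B_0$. Take $W_z=U_z=U_f=W_r=0$, and all entries of $b_z$ equal to $-B_0$.

For each term $\pi$ of (B.1), introduce pairs of neurons $x_j,x_j'$, $j=0,\dots,T$, with
$$
\begin{gathered}
x_j^+=zx_j+(1-z)\phi(h_j),\qquad x_j'^{\,+}=zx_j'+(1-z)\phi(h_j),\\
h_j=\frac{s_j-zx_j}{1-z},\qquad s_0=\alpha,\qquad s_j=\lambda\,\pi_j(u)\,x'_{j-1}\quad(j\ge1).
\end{gathered}\tag{B.2}
$$
The amplitude $\alpha\in(0,1)$ is chosen below.

This is a network of the form (1). The forget gate of $x'_{j-1}$ is $\sigma(2)\pi_j(u)$, and all other forget gates equal $\sigma(2)$. The nonzero entries of $U_r$ are $-z/((1-z)\sigma(2))$ and $\lambda/((1-z)\sigma(2))$. We have $\bar\sigma_f=\sigma(2)$, and so
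$$\nu=\frac{\lambda+z}{1-z}-1<0 .$$
Thus (3) holds. The output will be
$$y=\sum_\pi\frac{c_\pi}{A_1}\,x_T^{\pi},$$
where $x_T^\pi$ is the neuron $x_T$ of the term $\pi$. Assumption 1 then holds too.

To check Assumption 2, take two trajectories with the same input and initial distance $\Delta_0$. For some secant slope $\theta\in(0,1]$ of $\phi$,
$$\Delta x_j^+=(1-\theta)z\,\Delta x_j+\theta\lambda\pi_j\,\Delta x'_{j-1},$$
where the last term is absent for $j=0$. The vector $e=\Delta x'-\Delta x$ satisfies $e^+=ze$. Hence
$$\|\Delta x^+\|_\infty\le\lambda\big(\|\Delta x\|_\infty+\|e\|_\infty\big),\qquad\|e(k)\|_\infty\le2z^k\Delta_0 .$$
Since $z\le\lambda/4$, we get $\|\Delta x(k)\|_\infty\le\frac{11}3\lambda^k\Delta_0$ and $\|\Delta x'(k)\|_\infty\le6\lambda^k\Delta_0$.

Now start from $\bar x=0$, so that $x_j'=x_j$ at all times. Writing $\phi(h_j)=\theta h_j$ with $\theta\in(0,1]$ gives $x_j^+=(1-\theta)zx_j+\theta s_j$. By induction, $|s_j|$ and $|x_j|$ are at most $\alpha\lambda^j$. Since $|\phi(h)-h|\le|h|^3/3$ and $z\le1/8$,
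$$|x_j(k+1)-s_j(k)|\le\tfrac13\big(\tfrac97\alpha\lambda^j\big)^3\le\alpha^3\lambda^j .$$
An error made at stage $j$ reaches stage $T$ multiplied by at most $\lambda^{T-j}$. Therefore, for all $k$ and all inputs,
$$\left|y(k)-\frac{\alpha\lambda^T}{A_1}\Big(\gamma-\Pi\big(u(k-T),\dots,u(k-1)\big)\Big)\mathbf 1_{\{k>T\}}\right|\le(T+1)\alpha^3\lambda^T .$$

Let $\alpha$ be the largest power of $1/2$ with $(T+1)\alpha^2\le\gamma/(8A_1)$, and let $Y=\alpha\lambda^T\gamma/A_1$. Then $\sup\mathcal Y\ge7Y/8$ if the formula is satisfiable, and $\sup\mathcal Y\le Y/8$ otherwise.

It remains to make the weights rational. Round them toward zero, identically for the two neurons of each pair. In the numerator of $h_j$, this replaces $z$ by some $\tilde z\le z$ and $\lambda$ by some $\tilde\lambda\le\lambda$. Arrange that $\tilde\lambda+z-\tilde z\le\lambda$. Then $z-\theta\tilde z+\theta\tilde\lambda\le\lambda$ for $\theta\in[0,1]$, so the proof of Assumption 2 is unchanged. Condition (3) and Assumption 1 also persist.

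By Assumption 2 and telescoping, a uniform change of size $\Delta$ in $\Phi$ moves the trajectory by at most $6\Delta/(1-\lambda)$. So $N^{O(1)}$ bits per weight keep the change in $y$ below $Y/8$ at all times. The two cases become
$$\sup\mathcal Y\ge3Y/4\qquad\text{and}\qquad\sup\mathcal Y\le Y/4 .$$
A solution of the reachability problem with $\varepsilon=Y/8$ distinguishes them.

**Step 4: the running time.** The instance has size $s=N^{O(1)}$ and is built in polynomial time. Since $q\ln q=O(N/\ln^2N)=o(T)$,
$$\ln(1/\varepsilon)=(1+o(1))\,T\ln(1/\lambda),\qquad\ln\ln(1/\varepsilon)=(1+o(1))\ln N .$$
Hence $(s/\varepsilon)^{O(1)}=2^{o(N)}$, and
$$\ln\mathcal C(\varepsilon)=(1+o(1))\,n_uT\ln N=(1+o(1))\,N\ln2 .$$

Run the assumed algorithm $O(N)$ times on each sparse formula and take the majority answer. This decides the original formula with bounded error in time $2^{(\vartheta+\delta+o(1))N}$. Choosing $\delta<\vartheta'-\vartheta$ completes the proof. ∎

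### Proof of Proposition 2

We build a threshold unit from two neurons $c$ and $x$. Both start at $0$ and have the constant update gate $z=\sigma(-30)$:
$$c^+=zc+(1-z)\phi(30),\qquad x^+=zx+(1-z)\,\phi\big(\tfrac12\sigma(30a)\,c\big).$$
Here $\sigma(30a)$ is the forget gate of $c$, and $a$ is an affine function of the input and of the $x$-neurons of other units. Since $\|U_r\|_\infty=1/2$, condition (2) holds.

At all times $0\le x\le\phi(1/2)<0.47$. If $a\le-0.1$, then $x^+\le0.05$, and we call the unit *low*. If $a\ge0.1$ and $k\ge1$, then $x^+\ge0.4$, and we call it *high*. We use three kinds of units:

- two input units, with $a=u-\frac12$ and $a=-u-\frac12$;
- OR units, with $a=x_1+x_2-0.25$;
- AND units, with $a=x_1+x_2-0.65$.

An OR unit with equal arguments is a delay. All weights have infinity-norm at most $60$.

Given a 3-SAT formula on $N$ variables, attach a delay line to each input unit. Their $j$-th taps represent variable $j$ and its negation. Feed the taps into an AND/OR circuit for the formula, padded with delays so that all paths from the taps to the output have equal length. Let $y$ be the state of the output unit.

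If the formula is satisfiable, feed a satisfying assignment as values $\pm1$, starting at $k=1$. The output unit then becomes high.

Conversely, consider the ideal Boolean circuit that starts from all zeros and has input bits $\mathbf 1_{\{u>0\}}$ and $\mathbf 1_{\{u<0\}}$. By induction on time, a unit is low whenever its ideal value is $0$. The two input bits are never both $1$, so the ideal output can be $1$ only if the formula is satisfiable.

Thus $\sup\mathcal Y\ge0.4$ for satisfiable formulas and $\sup\mathcal Y\le0.05$ for the others. Accuracy $1/10$ separates the two cases. ∎

### Proof of Proposition 3

Repeat the proof of Theorem 2 with $p=3$, $n_u=1$, $n=\lceil\sqrt N\rceil$ and $q=2^n$. Then $T=\Theta(\sqrt N)$.

In Step 2, let $\psi_a$ be the piecewise-linear hat functions on $q$ equally spaced nodes of $[-1,1]$. Each is nonnegative and vanishes at the other nodes, and $\max_a\psi_a\ge1/2$ everywhere. Each is also a combination, with coefficients $O(q)$, of three ramps
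$$\sigma_h(u-t-2)=\tfrac14\max(u-t,0),\qquad|t|\le2 .$$
So (B.1) holds with $\gamma=1/8$, with factors $\pi_j\in[0,1]$ equal to $1$ or to a ramp, and with both $A_1$ and the number of terms at most $q^{O(1)}$.

Step 3 applies with $\sigma_h(2)=1$ in place of $\sigma(2)$, and with the update bias chosen in $(-2,0)$ so that $z=\frac14\min(\lambda,1-\lambda)$. All weights have infinity-norm at most $4$. Both $s$ and $1/\varepsilon$ are $2^{O(\sqrt N)}$, as is the time needed to build the instance.

An algorithm with the stated running time would thus decide each sparse formula in time $2^{o(N)}$. It would then decide 3-SAT in time $2^{(\delta+o(1))N}$ for every $\delta>0$, which contradicts ETH. ∎
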